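# The price of an unknown graph in collaborative likelihood-ratio estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ nodes holds $n$ observations from each of two unknown laws, and wants to estimate their relative likelihood-ratio. De la Concha, Vayatis and Kalogeratos bounded the error when a similarity graph is given, and asked for a graph learning algorithm with optimal guarantees. We work in their model: the nodes are independent, the ratios lie in the Hilbert space of a bounded kernel, and the covariance eigenvalues at each node are at most $i^{-\zeta}$, with $\zeta>1$. No overlap between the laws of different nodes is assumed.

We give a polynomial-time estimator that receives no graph and attains, up to a constant factor, the known-graph guarantee of the best weighted graph. For ratios of bounded mean squared norm, it pays an additive price $n^{-(2\zeta+1)/(2\zeta+3)}$, up to logarithmic factors. We prove that this exponent cannot be improved by estimators that are sums of functions of $n^{o(1)}$ nodes each. The lower bound holds for an affine kernel and $N\ge n^7$, even if the graph is known to be a cycle up to relabeling. With unlimited computation the price is $O(\log(nN)/n)$.

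**Keywords:** likelihood-ratio estimation, graph learning, multitask learning, kernel methods, semidefinite programming, low-degree lower bounds.

## 1 Introduction

Likelihood-ratio estimation (LRE) compares two distributions without estimating either of them. It underlies importance weighting, two-sample tests and change-point detection. When many sensors or hospitals each face such a comparison, their ratios may be alike even though their populations differ.

De la Concha, Vayatis and Kalogeratos (2022) formalized this situation. Their estimator, GRULSIF, couples the least-squares problems of Yamada et al. (2011) through a graph Laplacian. Building on Yousefi et al. (2018), they showed that a good graph improves on the single-node rate $n^{-\zeta/(1+\zeta)}$. The graph has to be supplied by the user, and their concluding question is how to learn it with optimal generalization guarantees.

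Learning task relations is a well-studied idea. There are convex formulations (Jacob et al., 2008; Zhang and Yeung, 2010; Jawanpuria et al., 2015), and oracle inequalities for selecting a task matrix under a common design (Solnon et al., 2012). Wan and Vlaski (2026) estimate the weights of a known topology, for finite-dimensional, strongly convex tasks drawn from a Gaussian Markov field. Another line of work tests which tasks are close and then pools them, for means (Marienwald et al., 2021; Blanchard et al., 2024) or for well-conditioned linear regressions (Kong et al., 2020; Jain et al., 2023). To our knowledge, none of these results competes with all graphs when each node has its own arbitrary, ill-conditioned covariance operator, as in collaborative LRE.

The testing approach suggests an answer. A comparison of two nodes on $k$ coordinates resolves squared differences of order $\sqrt k/n$. Balancing this against the bias $k^{-\zeta}$ predicts that an unknown graph costs $n^{-2\zeta/(2\zeta+1)}$. We find a different, slower rate.

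- **An efficient estimator (Theorem 1).** Under the assumptions of the GRULSIF analysis, one semidefinite program competes with every weighted graph. For ratios of bounded mean squared norm, the additive price is $n^{-(2\zeta+1)/(2\zeta+3)}$ up to logarithms. This is polynomially below the single-node rate. The program needs neither $\zeta$ nor a norm bound.
- **A matching barrier (Theorem 2).** For an affine kernel and $N\ge n^7$, no estimator of node-degree $n^{o(1)}$ achieves a better exponent. In the hard instances, the observations of a group of nodes lie close to the hyperplane orthogonal to the direction that the group shares. Pairwise comparisons then reveal almost nothing.

Two supporting propositions, proved by standard methods, calibrate these results. Exhaustive search reduces the price to $O(\log(nN)/n)$. For the affine kernel and bounded graph norm, the known-graph benchmark is sharp up to constants and an additive $O(1/n)$.

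Theorem 2 is an unconditional statement about a restricted class of estimators. As usual for low-degree bounds, it is evidence of hardness for polynomial time, and not a proof of it.

***Organization of the paper.*** Section 2 states the problem and Section 3 defines the estimator. Section 4 contains the guarantees, and Section 5 discusses computation. All proofs are in the appendices.

## 2 Preliminaries and problem statement

***General notations.*** The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\zeta$. We write $\preceq$ for the semidefinite order and $A^\dagger$ for the pseudoinverse. For a family of vectors $e=(e_j)$, we set $|e|^2=\sum_j\|e_j\|^2$ and $\operatorname{Gram}(e)=(\langle e_j,e_{j'}\rangle)_{j,j'}$.

### 2.1 Problem statement

Node $v\in V=\{1,\dots,N\}$ observes $Z_v=(x_{v,i},x'_{v,i})_{i\le n}$, where $x_{v,i}\sim p_v$ and $x'_{v,i}\sim q_v$. The laws $p_v,q_v$ are arbitrary probability measures on a space $\mathcal X$. For a fixed $\alpha\in(0,1)$, the target is the relative likelihood-ratio

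$$r_v=\frac{dq_v}{dp_v^\alpha}\in[0,1/\alpha],\qquad p_v^\alpha=(1-\alpha)p_v+\alpha q_v .$$

The loss is

$$\mathcal E(\mathbf f)=\frac1N\sum_v\|f_v-r_v\|^2_{L^2(p^\alpha_v)},$$

which is twice the average excess risk in the variational form of Pearson's divergence.

Let $\mathbb H$ be a separable reproducing kernel Hilbert space with kernel $K$, feature map $\varphi$ and norm $\|\cdot\|$. The covariance operator of node $v$ is $\Sigma_v=\mathbb E_{p_v^\alpha}[\varphi\otimes\varphi]$.

### 2.2 Important notions for graph regularization

A graph $G$ on $V$ is a symmetric matrix of weights $W_{uv}\ge0$, with Laplacian $\mathcal L$. Set

$$\|\mathbf f\|_G^2=\sum_v\|f_v\|^2+\frac12\sum_{u,v}W_{uv}\|f_u-f_v\|^2,\qquad \Gamma=(I+\mathcal L)^{-1}.$$

The matrix $\Gamma$ is positive definite. Its entries are nonnegative because $I+\mathcal L$ is an M-matrix, and its rows sum to one. In particular $\Gamma_{vv}\ge 1/N$. Define

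$$B^2=\frac1N\sum_v\|r_v\|^2,\qquad B_G^2=\frac{\|\mathbf r\|_G^2}{N},\qquad \kappa_G=\frac1N\sum_v\Gamma_{vv}^{1/\zeta},$$

and the benchmark

$$R_G=B_G^{\frac2{1+\zeta}}\Big(\frac{\kappa_G}{n}\Big)^{\frac{\zeta}{1+\zeta}} .$$

With the best admissible norm bound, the leading term of the GRULSIF guarantee is of order $(B_G^2\max_v\Gamma_{vv})^{1/(1+\zeta)}n^{-\zeta/(1+\zeta)}$. This is at least $R_G$. The ridge coefficient $\gamma$ of GRULSIF is absorbed by replacing $W$ with $W/\gamma$.

### 2.3 Important notions for computational lower bounds

**Definition 1.** An estimator has *node-degree at most $D$* if, for every $v$,

$$\hat f_v(x)=\sum_{S\subset V\setminus\{v\},\ |S|\le D}F_{v,S}\big(x,Z_v,(Z_u)_{u\in S}\big)$$

for some bounded measurable functions $F_{v,S}$.

No restriction is placed on the size of these functions or on the cost of computing them. The class contains all polynomials of degree $D$ in bounded node-level statistics. It also contains $D$ steps of unnormalized power iteration on any matrix of bounded pairwise similarities. It adapts the coordinate degree of Kunisky (2024) and the samplewise degree of Brennan et al. (2021). Logarithmic degree is the customary proxy for polynomial time in planted problems (Schramm and Wein, 2022; Even et al., 2024).

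## 3 Residual Gram Importance Fitting (RGIF)

The noise vectors of different nodes are nearly orthogonal. RGIF removes from the data as much as it can, subject to the residuals satisfying a convex relaxation of this property.

### A) Node-level regression

For each $(v,i)$, toss an independent coin. With probability $\alpha$ set $(y_{v,i},Y_{v,i})=(x'_{v,i},1/\alpha)$, and otherwise set $(y_{v,i},Y_{v,i})=(x_{v,i},0)$. Then $y_{v,i}\sim p_v^\alpha$ and $\mathbb E[Y_{v,i}\mid y_{v,i}]=r_v(y_{v,i})$. We call the points $y_{v,i}$ the *design*. Put

$$\hat\Sigma_v=\frac1n\sum_i\varphi(y_{v,i})\otimes\varphi(y_{v,i}),\qquad \hat h_v=\frac1n\sum_iY_{v,i}\,\varphi(y_{v,i}).$$

### B) Spectral blocks

For a confidence level $\delta\in(0,1)$, let

$$\ell=\log(8nN/\delta),\qquad t=20\ell/n,\qquad \nu=1/(4\alpha^2n).$$

A *scale* is a number $\mu\in\{t,2t,4t,\dots\}$ with $\mu<1$. There are at most $\log_2 n$ scales. A *block* is a pair $j=(v,\mu)$, and $J$ is the set of blocks.

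Let $\Pi_j$ be the spectral projector of $\hat\Sigma_v$ for the interval $(\mu,2\mu]$, and let $\mathbb H_j$ be its range. Define

$$z_j=\sqrt\mu\,\hat\Sigma_v^\dagger\Pi_j\hat h_v,\qquad \theta_j=\sqrt\mu\,\Pi_jr_v,\qquad w_j=z_j-\theta_j .$$

Thus $z$ is observed, $\theta$ is the signal and $w$ is the noise.

### C) LRE as a semidefinite program

Define the observable thresholds

$$a_\mu=12\nu\Big(\ell+\max_v\dim\mathbb H_{(v,\mu)}\Big),\qquad b_{\mu\mu'}=\sqrt{6\nu\ell\max(a_\mu,a_{\mu'})}.$$

For blocks $j,j'$ of scales $\mu,\mu'$, we also write these as $a_j$ and $b_{jj'}$. Let $\mathcal K$ be the set of $e\in\bigoplus_j\mathbb H_j$ for which there is a symmetric matrix $M$, called a *witness*, with

$$M\succeq\operatorname{Gram}(e),\qquad M_{jj}\le a_j,\qquad M_{jj'}\le b_{jj'}\quad(j\ne j').\tag{1}$$

The set $\mathcal K$ is compact and convex. The RGIF estimator is

$$\hat e=\arg\min_{e\in\mathcal K}|z-e|^2,\qquad\hat\theta=z-\hat e,\qquad\hat f_v=\sum_\mu\mu^{-1/2}\,\hat\theta_{(v,\mu)}.\tag{2}$$

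Relaxations of the type (1) are familiar from sparse PCA (d'Aspremont et al., 2007) and clustering (Peng and Wei, 2007). The point here is that (1) bounds the pairing of $\operatorname{Gram}(e)$ with every matrix that is both semidefinite and entrywise nonnegative. It therefore handles the matrices $\Gamma$ of all graphs at once.

## 4 Convergence guarantees

We use the assumptions of de la Concha et al. (2022), with the kernel rescaled so that their constants equal one.

**Assumption 1.** The $nN$ pairs $(x_{v,i},x'_{v,i})$ are independent, and identically distributed within each node.

**Assumption 2.** $K(x,x)\le1$ for all $x$.

**Assumption 3.** $r_v\in\mathbb H$ for all $v$.

**Assumption 4.** For some $\zeta>1$ and all $v,i$, the $i$-th largest eigenvalue of $\Sigma_v$ is at most $i^{-\zeta}$.

The ratio $r_v$ is defined only $p_v^\alpha$-almost everywhere, and any version in $\mathbb H$ may be used. Since $\mathbb E_{p_v^\alpha}r_v=1$, we have $B\ge1$.

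**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta$, the estimator (2) satisfies*

$$\mathcal E(\hat{\mathbf f})\le C\left[\inf_GR_G+(B^4\ell)^{\frac1{2\zeta+3}}\,n^{-\frac{2\zeta+1}{2\zeta+3}}+\frac{B^2\ell^2}{n}\right],$$

*where the infimum is over all weighted graphs on $V$.*

The proof is in Appendix A. No clusters, separation or overlap are assumed, and the price depends on $N$ only through $\ell$.

For the lower bounds, $\mathcal X$ is the unit ball of the sequence space $\ell^2(\mathbb N)$, equipped with the *affine kernel*

$$K(x,x')=\tfrac12\big(1+\langle x,x'\rangle\big).$$

Let $\mathcal C$ be the class of problems that satisfy Assumptions 1–4 and have $B_G\le2$ for some cycle $G$ through all the nodes, with all edge weights equal to $n^2$.

**Theorem 2.** *Consider the affine kernel. Let $n\ge C$, $N\ge n^7$ and $1\le D\le\sqrt n$. Every problem in $\mathcal C$ has $\inf_GR_G\le2/n$. However, every estimator of node-degree at most $D$ satisfies*

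$$\sup_{\mathcal C}\ \mathbb E\,\mathcal E(\hat{\mathbf f})\ \ge\ c\,D^{-\frac3{2\zeta+3}}\,n^{-\frac{2\zeta+1}{2\zeta+3}}.$$

The proof is in Appendix B. The next two results, proved in Appendix C, show that this barrier is not statistical and that $R_G$ is the right benchmark.

**Proposition 3.** *There is an estimator, computed by exhaustive search, that satisfies*

$$\mathcal E(\hat{\mathbf f})\le C\Big[\inf_GR_G+B^2\ell/n\Big]$$

*with probability at least $1-\delta$ under Assumptions 1–4.*

**Proposition 4.** *Consider the affine kernel and any graph $G$. Over the problems that satisfy Assumptions 1–4 and $B_G\le2$, every estimator has worst-case expected loss at least $c\,[(\kappa_G/n)^{\zeta/(1+\zeta)}-2/n]$, even if it knows $G$.*

Clipping the estimates to $[0,1/\alpha]$ and taking $\delta=1/n$ turns the upper bounds into bounds in expectation. For $n^7\le N\le n^{O(1)}$, the worst-case risk over $\mathcal C$ is then as follows, up to factors $n^{o(1)}$.

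| Estimator | Risk over $\mathcal C$ | For $\zeta=2$ |
|---|---|---|
| Exhaustive search | at most $n^{-1}$ | $n^{-1}$ |
| RGIF | at most $n^{-(2\zeta+1)/(2\zeta+3)}$ | $n^{-5/7}$ |
| Node-degree $n^{o(1)}$ | at least $n^{-(2\zeta+1)/(2\zeta+3)}$ | $n^{-5/7}$ |

For comparison, when $\zeta=2$ the single-node rate is $n^{-2/3}$ and the testing heuristic predicts $n^{-4/5}$.

Both proofs lead to the same balance. A node estimates $k$ coordinates alone at cost $k/n$. A signal of that size, on eigenvalues of order $k^{-\zeta}$, has squared norm $k^{1+\zeta}/n$. To hide it from the other nodes, we make it a fraction $k^{-1/2}$ of the squared norm of the shared function. This is possible as long as $k^{\zeta+3/2}\lesssim n$, which gives the exponent.

## 5 Practical implementation

The blocks come from the eigendecompositions of $N$ kernel matrices of size $n$. All vectors lie in the span of the $nN$ features. Let $E$ be the matrix whose columns are the $e_j$, in an orthonormal basis of that span. The first constraint in (1) then reads

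$$\begin{pmatrix}M&E^\top\\E&I\end{pmatrix}\succeq0 .$$

Hence (2) is a semidefinite program of polynomial size. Its feasible set is bounded and has a strictly feasible point, namely $e=0$ with $M$ a small multiple of $I$. It can be solved to any inverse-polynomial accuracy with polynomially many arithmetic operations and kernel evaluations. By (4) below, this accuracy suffices.

The optimality conditions provide a semidefinite, entrywise nonnegative matrix $\hat S$ such that

$$\hat\theta_j=\Pi_j\sum_{j'}\hat S_{jj'}\hat e_{j'} .$$

This matrix is a learned weighted graph on the blocks. It plays the role that $\Gamma$ has in the representer formula of GRULSIF, although it need not be the inverse of a regularized Laplacian.

## 6 Conclusions

Under the assumptions of the GRULSIF analysis, the graph can be dispensed with in polynomial time at an additive price with exponent $(2\zeta+1)/(2\zeta+3)$. In the worst case over kernels, estimators of low node-degree cannot improve this exponent, while exhaustive search can.

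The lower bound uses high-dimensional inputs, finitely supported laws and many nodes. We have not optimized the condition $N\ge n^7$, and we do not claim that RGIF itself has low node-degree. A reduction from a standard hardness assumption and a decentralized version of RGIF remain open.

## Appendix A. RGIF convergence guarantees

### A.1 Auxiliary results

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for operators). Let $A_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose that $\|A_i\|\le s$ and $\sum_i\mathbb EA_i^2\preceq\mathcal V$, with $\|\mathcal V\|\le s$. Then, for $x\ge\sqrt s+s/3$,

$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|>x\Big)\le14\Big(1+\frac{\operatorname{tr}\mathcal V}{s}\Big)\exp\Big(-\frac{x^2}{2s(1+x/3)}\Big).$$

We also use two geometric sums over the dyadic scales. Since $\zeta>1$, for every graph and every $\lambda>0$,

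$$\sum_{(v,\mu):\,\mu\Gamma_{vv}>\lambda}\mu^{-1/\zeta}\le CN\kappa_G\lambda^{-1/\zeta},\qquad\sum_{(v,\mu):\,\mu\Gamma_{vv}\le\lambda}\Gamma_{vv}\,\mu^{1-1/\zeta}\le CN\kappa_G\lambda^{1-1/\zeta}.\tag{3}$$

### A.2 Lemmata before Theorem 1

**Lemma 5.** *There is an event $\Omega$, depending only on the design and of probability at least $1-\delta/2$, on which $\dim\mathbb H_{(v,\mu)}\le3\mu^{-1/\zeta}$ for all blocks. On $\Omega$, for every $\theta'\in\bigoplus_j\mathbb H_j$, the functions $f_v=\sum_\mu\mu^{-1/2}\theta'_{(v,\mu)}$ satisfy*

$$\mathcal E(\mathbf f)\le5|\theta'-\theta|^2/N+3tB^2.\tag{4}$$

*Proof.* Apply the Bernstein inequality to $(\Sigma_v+t)^{-1/2}(\hat\Sigma_v-\Sigma_v)(\Sigma_v+t)^{-1/2}$. We may take $s=1/(nt)$ and $\mathcal V=s\Sigma_v(\Sigma_v+t)^{-1}$, so that $\operatorname{tr}\mathcal V\le s/t$. The norm exceeds $1/2$ with probability at most $28ne^{-2\ell}\le\delta/(2N)$. Outside these events, for all $v$,

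$$\hat\Sigma_v\preceq\tfrac32\Sigma_v+\tfrac t2,\qquad\Sigma_v\preceq2\hat\Sigma_v+t .$$

If the $i$-th eigenvalue of $\hat\Sigma_v$ exceeds $\mu\ge t$, the first inequality gives $3i^{-\zeta}>\mu$. This bounds the dimensions.

The operator $2\hat\Sigma_v+t$ is at most $5\mu$ on $\mathbb H_{(v,\mu)}$. It is at most $3t$ on the orthogonal complement of the blocks of $v$. Together with the second inequality, this gives (4). ∎

**Lemma 6.** *Given the design, the noises of different nodes are independent. For every fixed $e\in\bigoplus_j\mathbb H_j$ and every fixed orthogonal projector $P$ on this space,*

$$\mathbb E\exp\langle e,w\rangle\le\exp(\nu|e|^2/2),\qquad\mathbb E\exp\big(|Pw|^2/4\nu\big)\le2^{\operatorname{rank}(P)/2}.$$

*Proof.* Given the design, the errors $\xi_{v,i}=Y_{v,i}-r_v(y_{v,i})$ are independent and centered, and each lies in an interval of length $1/\alpha$. With $g_v=\sum_\mu\sqrt\mu\,\hat\Sigma_v^\dagger e_{(v,\mu)}$, we have

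$$\langle e,w\rangle=\frac1n\sum_{v,i}\xi_{v,i}\,g_v(y_{v,i}),\qquad\sum_v\langle g_v,\hat\Sigma_vg_v\rangle\le|e|^2 .$$

Hoeffding's lemma gives the first bound. For the second, apply the first to $e=g/\sqrt{2\nu}$ and average over a standard Gaussian vector $g$ in the range of $P$. ∎

The next lemma is the central step. The blocks outside a chosen set $U$ cost only their variance, however large their signal is. The blocks inside $U$ are controlled through the graph. The proof compares $\hat e$ with a point built from a subgradient at the signal, a device known from proximal denoising (Oymak and Hassibi, 2016).

**Lemma 7.** *Fix the design, a graph $G$, a number $\mu_0$, and a set $U$ of blocks with scales at most $\mu_0$. With conditional probability at least $1-\delta/2$,*

$$|\hat\theta-\theta|^2\le8\sum_{j\notin U}a_j+2\|\mathbf r\|_G\Big(\sum_{(v,\mu)\in U}\mu\Gamma_{vv}a_\mu+N\sum_{\mu,\mu'\le\mu_0}\sqrt{\mu\mu'}\,b_{\mu\mu'}\Big)^{1/2}.$$

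*Proof.* Let $e^\circ$ maximize $\sum_{j\notin U}\langle e_j,\theta_j\rangle$ over $\mathcal K$, and let $M^\circ$ be a witness for it. Both are deterministic given the design.

***First point: two feasible vectors.*** Consider the inequalities

$$\|w_j\|^2\le a_j,\qquad\langle w_j,w_{j'}\rangle\le b_{jj'},\qquad\langle e_j^\circ,w_{j'}\rangle\le b_{jj'}\qquad(j\ne j').\tag{5}$$

By Lemma 6, the first fails with probability at most $e^{-3\ell}$. If $j$ and $j'$ belong to the same node, both inner products vanish. Otherwise, for any fixed vector $g$ with $\|g\|^2\le a_j$,

$$\mathbb P\big(\langle g,w_{j'}\rangle>b_{jj'}\big)\le\exp\big(-b_{jj'}^2/(2\nu a_j)\big)\le e^{-3\ell}.$$

Apply this to $g=e_j^\circ$, and conditionally to $g=w_j$ when $\|w_j\|^2\le a_j$. All of (5) then holds outside an event of probability at most $2|J|^2e^{-3\ell}\le\delta/2$.

Under (5), $w\in\mathcal K$, with witness $\operatorname{Gram}(w)$. Define $e^*_j=w_j$ for $j\in U$ and $e_j^*=e_j^\circ$ for $j\notin U$. Replace the $U^c\times U^c$ submatrix of $\operatorname{Gram}(e^*)$ by that of $M^\circ$. This adds a semidefinite matrix, and by (5) the result obeys the entrywise bounds in (1). Hence $e^*\in\mathcal K$.

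***Second point: the projection inequality.*** Let $\Delta=\theta-\hat\theta=\hat e-w$. Since $\hat e$ is the projection of $z$ onto $\mathcal K$, we have $\langle\theta-\Delta,\hat e-e^*\rangle\ge0$. On $U$, $\hat e-e^*$ equals $\Delta$. Therefore

$$\sum_{j\in U}\|\Delta_j\|^2\le\sum_{j\in U}\langle\theta_j,\Delta_j\rangle+\sum_{j\notin U}\langle\theta_j,\hat e_j-e_j^\circ\rangle-\sum_{j\notin U}\langle\Delta_j,\hat e_j-e_j^\circ\rangle .$$

The middle sum is nonpositive by the choice of $e^\circ$. Both $\|\Delta_j\|$ and $\|\hat e_j-e_j^\circ\|$ are at most $2\sqrt{a_j}$. Hence

$$|\Delta|^2\le\sum_{j\in U}\langle\theta_j,\hat e_j-w_j\rangle+8\sum_{j\notin U}a_j.\tag{6}$$

***Third point: the graph.*** Take $e\in\mathcal K$ with witness $M$, and put $\tilde e_v=\sum_{\mu:(v,\mu)\in U}\sqrt\mu\,e_{(v,\mu)}$. Define a matrix on $U\times U$ by $S_{(v,\mu),(u,\mu')}=\sqrt{\mu\mu'}\,\Gamma_{vu}$. Since $e_j\in\mathbb H_j$, Cauchy–Schwarz gives

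$$\Big|\sum_{j\in U}\langle\theta_j,e_j\rangle\Big|^2=\Big|\sum_v\langle r_v,\tilde e_v\rangle\Big|^2\le\|\mathbf r\|_G^2\sum_{j,j'\in U}S_{jj'}\langle e_j,e_{j'}\rangle .$$

As $S\succeq0$, the last sum is at most $\sum S_{jj'}M_{jj'}$. As $S$ has nonnegative entries, we may replace each $M_{jj'}$ by its bound in (1). Finally, $\sum_{u,v}\Gamma_{uv}=N$. Using this estimate in (6), for $e=\hat e$ and for $e=w$, proves the lemma. ∎

### A.3 Proof of Theorem 1

We first restrict attention to graphs with $B_G^2\le2B^2$. Given any $G$, multiply its weights by $\tau=B^2/B_G^2\le1$ to get $G'$. Then $B_{G'}^2\le2B^2$ and $(I+\tau\mathcal L)^{-1}\preceq\tau^{-1}\Gamma$. Hence $R_{G'}^{1+\zeta}\le2R_G^{1+\zeta}$. We can thus fix a graph $G$ with $B_G^2\le2B^2$ whose $R_G$ is within a constant factor of the infimum.

Set

$$\lambda=\Big(\frac{\kappa_G}{nB_G^2}\Big)^{\frac\zeta{1+\zeta}},\qquad k=\max\Big\{\ell,\ (nB^2\sqrt\ell)^{\frac2{2\zeta+3}}\Big\},\qquad\mu_0=k^{-\zeta}.$$

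Then $\kappa_G\lambda^{-1/\zeta}/n=\lambda B_G^2=R_G$. Work on $\Omega$, and apply Lemma 7 with

$$U=\{(v,\mu):\ \mu\le\mu_0,\ \mu\Gamma_{vv}\le\lambda\}.$$

By Lemma 5, $a_\mu\le C(\ell+\mu^{-1/\zeta})/n$. There are at most $2\ell$ scales, so (3) gives

$$\frac1N\sum_{j\notin U}a_j\le C\Big(\frac{\ell^2}n+\frac kn+R_G\Big).$$

For $\mu\le\mu_0$ we have $\mu^{-1/\zeta}\ge\ell$, and so $a_\mu\le C\mu^{-1/\zeta}/n$. By (3) again,

$$\frac{B_G^2}N\sum_{(v,\mu)\in U}\mu\Gamma_{vv}a_\mu\le\frac{CB_G^2\kappa_G\lambda^{1-1/\zeta}}n=CR_G^2 .$$

Summing two more geometric series,

$$B_G^2\sum_{\mu,\mu'\le\mu_0}\sqrt{\mu\mu'}\,b_{\mu\mu'}\le\frac{CB^2\sqrt\ell}n\sum_{\mu'\le\mu\le\mu_0}\mu^{\frac12}(\mu')^{\frac12-\frac1{2\zeta}}\le\frac{CB^2\sqrt\ell\,k^{\frac12-\zeta}}n\le\frac{Ck^2}{n^2}.$$

Therefore $|\hat\theta-\theta|^2/N\le C(R_G+k/n+\ell^2/n)$ with probability at least $1-\delta$. The theorem follows from (4). ∎

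## Appendix B. The low-degree lower bound

For the affine kernel, the function $x\mapsto1+\langle g,x\rangle$ has squared norm $2+2\|g\|^2$. If $r_v=1+\langle g_v,\cdot\rangle$, then

$$B_G^2=2+2\|\mathbf g\|_G^2/N,\tag{7}$$

where $\|\mathbf g\|_G$ is defined as in Section 2.2, using the norm of $\ell^2(\mathbb N)$.

### B.1 Lemmata before Theorem 2

***A node with $k$ unknown signs.*** Let $1\le k\le n$ and $\varepsilon=(1-\alpha)\sqrt{k/n}/8$. Take linearly independent vectors $x_1,\dots,x_k$ such that

$$\Big\|\frac1k\sum_ix_i\otimes x_i\Big\|\le(2k)^{-\zeta}.\tag{8}$$

This condition places them in the unit ball. Let $s_1,\dots,s_k$ be independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Define

$$q(\{\pm x_i\})=\frac{1\pm\varepsilon s_i}{2k},\qquad p(\{\pm x_i\})=\frac{1\mp\varepsilon s_i\,\alpha/(1-\alpha)}{2k}.\tag{9}$$

Then $p^\alpha$ is uniform on the $2k$ atoms, and $r(\pm x_i)=1\pm\varepsilon s_i$. The covariance operator has the eigenvalue $1/2$ and $k$ other nonzero eigenvalues, each at most $(2k)^{-\zeta}$. So Assumption 4 holds.

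Draw the $2n$ observations independently, and let $O$ be the list of their signed indices $(i,\pm)$. The law of $O$ depends on $s$ but not on the atoms.

**Lemma 8.** *Every rule based on $O$ gets the sign of $s_i$ wrong with probability at least $1/4$. Moreover, for any function $f$,*

$$\|f-r\|^2_{L^2(p^\alpha)}\ge\frac{\varepsilon^2}k\sum_i(\hat s_i-s_i)^2,\qquad\text{where }\ \hat s_i=\frac{f(x_i)-f(-x_i)}{2\varepsilon}.$$

*Proof.* Condition on $|s_i|$ and on the other coordinates. Both $\varepsilon$ and $\varepsilon\alpha/(1-\alpha)$ are at most $\sqrt{k/n}/8$. For one observation, the $\chi^2$-divergence between the two signs is therefore at most $1/(8n)$. The total Kullback–Leibler divergence is at most $1/4$, so the total variation distance is at most $1/2$. This proves the first claim.

The second follows by applying $(x^2+y^2)/2\ge((x-y)/2)^2$ to the errors at $x_i$ and $-x_i$. ∎

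***Hiding a shared direction.*** Let

$$T=(D+1)k,\qquad d=16T,\qquad\eta=T^{-1/4}.$$

A *record* is a pair $\Xi=(X,O)$ with $X\in\mathbb R^{k\times d}$. We define two laws for it. In both, $(s,O)$ is drawn as above, and $X^0$ is an independent $k\times d$ standard Gaussian matrix.

- Under $Q$, we set $X=X^0$.
- Under $Q_\omega$, for a unit vector $\omega\in\mathbb R^d$, we set $X=X^0(I-\omega\omega^\top)+\eta\,s\,\omega^\top$.

Under $Q_\omega$ we have $X\omega=\eta s$. The direction $\omega$ thus determines $s$, but the rows of $X$ are nearly orthogonal to it. The construction draws on hidden-direction and negatively spiked models (Diakonikolas et al., 2017; Bandeira et al., 2020).

**Lemma 9.** *The densities $L_\omega=dQ_\omega/dQ$ exist and are uniformly bounded. If $\rho=\langle\omega,\omega'\rangle\in(-1,1)$, then*

$$0\le\langle L_\omega,L_{\omega'}\rangle_{L^2(Q)}\le\Phi(\rho):=(1-\rho^2)^{-k/2}e^{\eta^2k|\rho|}.$$

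*For independent uniform $\omega,\omega'$, we have $\mathbb E\Phi^{D+1}\le2$. All of this remains true if the sign of one $s_i$ is appended to $O$.*

*Proof.* The variable $O$ takes finitely many values. Given $O=o$, the vector $\eta s$ has a bounded density $p_o$ supported in $[-\eta,\eta]^k$. Thus $L_\omega(X,o)=p_o(X\omega)/\phi(X\omega)$, where $\phi$ is the standard Gaussian density on $\mathbb R^k$.

Let $\phi_\rho$ be the density of $(X\omega,X\omega')$ under $Q$. The inner product is an average, over $x,x'\in[-\eta,\eta]^k$, of

$$\frac{\phi_\rho(x,x')}{\phi(x)\phi(x')}=(1-\rho^2)^{-k/2}\exp\frac{2\rho\langle x,x'\rangle-\rho^2(\|x\|^2+\|x'\|^2)}{2(1-\rho^2)} .$$

The exponent is at most $|\rho|(\|x\|^2+\|x'\|^2)/(2+2|\rho|)\le\eta^2k|\rho|$.

Next, $\sqrt T|\rho|\le(1+T\rho^2)/2$ and $e^{\rho^2}\le(1-\rho^2)^{-1}$. Hence

$$\Phi^{D+1}=(1-\rho^2)^{-T/2}e^{\sqrt T|\rho|}\le e^{1/2}(1-\rho^2)^{-T}.$$

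Since $\rho^2\sim\operatorname{Beta}(\frac12,\frac{d-1}2)$,

$$\mathbb E(1-\rho^2)^{-T}=\prod_{i=1}^T\frac{d-2i}{d-1-2i}\le e^{1/13}.$$

It remains to note that $e^{1/2+1/13}<2$. The only property of $O$ that we used is that it is finite-valued and generated from $s$, so the last claim also holds. ∎

The next lemma transfers the Jensen and cumulant argument of Schramm and Wein (2022) to mixtures of records.

**Lemma 10.** *Let $\omega$ have any law, let $\omega'$ be an independent copy, and let $\pi\in[0,1/2]$. Given $\omega$, let $\Xi_1,\dots,\Xi_{N'}$ be independent with law $(1-\pi)Q+\pi Q_\omega$. Suppose that $A\ge1$ satisfies*

$$\mathbb E\big|\langle L_\omega,L_{\omega'}\rangle-1\big|^i\le A^2\quad(1\le i\le D),\qquad\chi:=16DN'\pi^2A^2\le\tfrac12 .$$

*If $|\psi(\omega)|\le1$ and $h$ is a sum of bounded functions of at most $D$ records each, then*

$$\mathbb E(h-\psi)^2\ge\operatorname{Var}\psi-8\chi .$$

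*Proof.* Subtract $\mathbb E\psi$ from both $h$ and $\psi$, so that $\mathbb E\psi=0$ and $|\psi|\le2$. It suffices to show that $(\mathbb E[h\psi])^2\le8\chi\,\mathbb Eh^2$.

Write $h=\sum_{|S|\le D}h_S$ for the Hoeffding decomposition under $Q^{\otimes N'}$. Each $h_S$ depends only on the records in $S$ and is centered in each of them. Define the following functions of the records in $S$:

$$\mathsf M_S=\pi^{|S|}\,\mathbb E_\omega(L_\omega-1)^{\otimes S},\qquad\mathsf C_S=\pi^{|S|}\,\mathbb E_\omega\big[\psi(\omega)(L_\omega-1)^{\otimes S}\big].$$

Then $\mathsf M_\emptyset=1$, $\mathsf C_\emptyset=0$, and $\mathbb E[h\psi]=\sum_S\langle h_S,\mathsf C_S\rangle$. Expanding the squared $L^2(Q^{\otimes S})$ norms with two copies of $\omega$ gives

$$\|\mathsf M_S\|\le A\pi^{|S|},\qquad\|\mathsf C_S\|\le2A\pi^{|S|}.$$

Generate the records as follows. Draw $\Xi'\sim Q^{\otimes N'}$ independently of $\omega$. Then replace each coordinate, independently with probability $\pi$, by a fresh draw from $Q_\omega$. The function $\bar h=\mathbb E[h\mid\Xi']$ satisfies $\mathbb E\bar h^2\le\mathbb Eh^2$. Its Hoeffding components are

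$$\bar h_{S'}=(1-\pi)^{|S'|}\sum_{S\supset S'}\int h_S\,\mathsf M_{S\setminus S'}\,dQ^{\otimes(S\setminus S')}.$$

Define $\mathsf K_S$ recursively by $\mathsf C_S=\sum_{S'\subset S}\mathsf K_{S'}\otimes\mathsf M_{S\setminus S'}$. Then $\mathsf K_\emptyset=0$, and

$$\mathbb E[h\psi]=\sum_{1\le|S'|\le D}(1-\pi)^{-|S'|}\langle\bar h_{S'},\mathsf K_{S'}\rangle.\tag{10}$$

We claim that $\|\mathsf K_S\|\le2(2\pi A)^i\,i!$ when $|S|=i\ge1$. By induction,

$$\|\mathsf K_S\|\le2A\pi^i+\sum_{l=1}^{i-1}\binom il\,2(2\pi A)^{i-l}(i-l)!\,A\pi^l\le2(2\pi A)^i\,i!\sum_{l=1}^i\frac{2^{-l}}{l!},$$

and the last sum is less than one. Cauchy–Schwarz in (10) now gives

$$(\mathbb E[h\psi])^2\le\mathbb Eh^2\sum_{i=1}^D\binom{N'}i4^i\cdot4(2\pi A)^{2i}(i!)^2\le4\,\mathbb Eh^2\sum_{i\ge1}\chi^i\le8\chi\,\mathbb Eh^2 .$$

∎

### B.2 Proof of Theorem 2

***The benchmark.*** The eigenvalues of the cycle Laplacian are $4n^2\sin^2(\pi i/N)\ge16n^2i^2/N^2$, for $-N/2<i\le N/2$. By symmetry,

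$$\Gamma_{vv}\le\frac1N+\frac2N\int_0^\infty\frac{dx}{1+16n^2x^2/N^2}\le\frac1N+\frac{0.8}{n}\le\frac1n .$$

Thus $\kappa_G\le n^{-1/\zeta}$ and $R_G\le2/n$.

***Parameters.*** Replacing $D$ by $\max(D,20)$ changes only the constant in the conclusion, so assume $D\ge20$. Let $k$ be the largest integer such that

$$((D+1)k)^{3/2}(2k)^\zeta\le n/2 .$$

Since $D\le\sqrt n$, for large $n$ we have $1\le k\le n$ and

$$\varepsilon^2\ge ck/n\ge cD^{-\frac3{2\zeta+3}}n^{-\frac{2\zeta+1}{2\zeta+3}}.\tag{11}$$

Put $\beta^2=k(2k)^{-\zeta}/(4d)$. Then

$$\frac{\varepsilon^2}{\beta^2\eta^2}\le\frac{T^{3/2}(2k)^\zeta}n\le\frac12.\tag{12}$$

Call $X$ *regular* if its $k$ singular values lie in $[\sqrt d/2,\,2\sqrt d]$. The rows of $\beta X$ then satisfy (8).

The singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt k+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt d/4$ shows that, under $Q$, $X$ is regular with probability at least $1-2e^{-d/32}\ge0.99$.

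***The prior.*** Let $m=\lfloor N/(8n^2)\rfloor$ and $\pi_0=1/(64n^2)$. Draw independent uniform unit vectors $\omega_1,\dots,\omega_m$ in $\mathbb R^d\subset\ell^2(\mathbb N)$. Independently, each node is *loose* with probability $\pi_0$, and otherwise joins one of $m$ groups uniformly at random.

A loose node draws its record from $Q$. A node in group $l$ draws its record from $Q_{\omega_l}$. If $X_v$ is regular, the laws of node $v$ are given by (9), with the rows of $\beta X_v$ as atoms. Otherwise $p_v=q_v$ is the point mass at $0$. In both cases, the sample $Z_v$ is a function of the record $\Xi_v$.

We have $r_v=1+\langle g_v,\cdot\rangle$, where

- $g_v=\varepsilon\omega_l/(\beta\eta)$ for a node in group $l$;
- $g_v=(\varepsilon/\beta)X_v^\dagger s^{(v)}$ for a loose node with regular $X_v$, where $s^{(v)}$ is that node's vector $s$;
- $g_v=0$ for the other loose nodes.

By (12), $\|g_v\|^2\le1/2$ in every case. For loose nodes, this uses $\|X_v^\dagger s^{(v)}\|^2\le4k/d\le1$.

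Suppose that at most $N/(8n^2)$ nodes are loose. Arrange the nodes on a cycle group by group, with the loose nodes last. At most $N/(4n^2)$ edges join nodes with different $g_v$, and each contributes at most $2n^2$ to $\|\mathbf g\|_G^2$. Hence $\|\mathbf g\|_G^2\le N$, and by (7) the problem belongs to $\mathcal C$.

***Reduction to one group.*** Fix a node $v$. If $v$ is in a group, let $\mathcal I$ be the set of other nodes that are loose or in the same group. Let $F_v$ be the event that $v$ is in a group and $|\mathcal I|\le N/(8n^2)$.

On $F_v$ the problem belongs to $\mathcal C$. The expected size of $\mathcal I$ is at most $N(\pi_0+1/m)\le N/(32n^2)$, so Markov's inequality gives $\mathbb P(F_v)\ge1/2$. By (11), it suffices to show that the expected loss of node $v$ given $F_v$ is at least $c\varepsilon^2$.

On $F_v$, condition on the group of $v$, on $\mathcal I$, and on all records outside $\mathcal I\cup\{v\}$. The direction $\omega$ of the group of $v$ is still uniform. Given $\omega$, the remaining records are independent. The record $\Xi_v$ has law $Q_\omega$, and those in $\mathcal I$ have law $(1-\pi)Q+\pi Q_\omega$, with mixing weight

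$$\pi\le\frac1{m\pi_0}\le\frac{Cn^4}N .$$

In particular,

$$D|\mathcal I|\pi^2\le CDn^6/N\le Cn^{-1/2}.\tag{13}$$

All probabilities below are conditional on this information. Fix $i\le k$, and write $s_i=(X_v\omega)_i/\eta$.

***The other nodes do not help.*** Given $\Xi_v$, the direction $\omega$ has density $L_\omega(\Xi_v)/\bar L(\Xi_v)$ with respect to the uniform law, where $\bar L=\mathbb E_\omega L_\omega$. Let $A(\Xi_v)^2$ be the expectation of $\Phi^D$ for two independent draws from this posterior.

We have $\Phi\ge1$ and $|\langle L_\omega,L_{\omega'}\rangle-1|\le\Phi$. So this $A$ meets the moment condition of Lemma 10 for the posterior law. The record $\Xi_v$ has density $\bar L$, and Lemma 9 gives

$$\mathbb EA(\Xi_v)=\int\big(\mathbb E_{\omega,\omega'}[L_\omega L_{\omega'}\Phi^D]\big)^{1/2}dQ\le\big(\mathbb E\Phi^{D+1}\big)^{1/2}\le\sqrt2 .$$

Thus $\mathbb P(A>100)\le0.015$. Let $H$ be the event that $X_v$ is regular and $A\le100$. It is determined by $\Xi_v$.

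Fix $\Xi_v\in H$. The estimate $\hat s_i$ that Lemma 8 derives from $\hat f_v$ is a sum of bounded functions of at most $D$ records in $\mathcal I$. Apply Lemma 10 with $\psi(\omega)=s_i$. By (13), for large $n$,

$$\mathbb E\big[(\hat s_i-s_i)^2\mid\Xi_v\big]\ge\operatorname{Var}(s_i\mid\Xi_v)-Cn^{-1/2}.\tag{14}$$

***The node's own record does not suffice.*** Append the sign of $s_i$ to the record. By Lemma 9, the $\chi^2$-divergence of $\mathbb E_\omega Q_\omega$ from $Q$ on this extended record is at most $\mathbb E\Phi-1\le2^{1/21}-1$. The total variation distance is therefore below $0.1$.

Consider the rule that guesses the sign of $s_i$ by the sign of $\mathbb E[s_i\mid\Xi_v]$, and regard it as a fixed function of the record. Under $Q$, the matrix $X$ is independent of $(s,O)$. By Lemma 8, the rule then errs with probability at least $1/4$.

Under the actual law, the probability that the rule errs and $H$ holds is thus at least

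$$0.25-0.01-0.1-0.015=1/8 .$$

When the rule errs, $|s_i-\mathbb E[s_i\mid\Xi_v]|\ge1/2$. Hence $\mathbb E[\mathbf 1_H\operatorname{Var}(s_i\mid\Xi_v)]\ge1/32$.

With (14), this gives $\mathbb E[\mathbf 1_H(\hat s_i-s_i)^2]\ge1/64$ for large $n$. By Lemma 8, the expected loss of node $v$ given $F_v$ is at least $\varepsilon^2/64$. ∎

## Appendix C. Proofs of the supporting propositions

### C.1 Proof of Proposition 3

***A finite family of graphs.*** Let $\mathcal G$ be the set of graphs with at most $9N$ edges whose weights are multiples of $1/N$ in $[0,9N^2]$. Then $\log|\mathcal G|\le CN\ell$. Start from the graph fixed in Section A.3, and modify it in three steps.

1. By Batson, Spielman and Srivastava (2012), there is a reweighted subgraph with at most $9N$ edges whose Laplacian lies between $\mathcal L$ and $4\mathcal L$. Passing to it multiplies $B_G^2$ by at most 4 and does not increase $\Gamma_{vv}$.
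2. Cap the weights at $9N^2$. The entry $\Gamma_{vv}$ is the effective resistance between $v$ and a ground node joined to every node by a unit conductance. The unit electrical flow carries at most 1 on each edge. By Thomson's principle, capping increases $\Gamma_{vv}$ by at most $9N/(9N^2)=1/N\le\Gamma_{vv}$.
3. Round the weights down to multiples of $1/N$. The Laplacian decreases by at most $I$, so $\Gamma$ at most doubles.

The last two steps do not increase $B_G$. Hence some $G\in\mathcal G$ has $B_G^2\le8B^2$ and $R_G\le C\inf_{G'}R_{G'}$.

***Subspaces.*** Work on $\Omega$, and define $\mathcal T\mathbf f=(\sqrt\mu\,\Pi_{(v,\mu)}f_v)_{(v,\mu)}$, so that $\theta=\mathcal T\mathbf r$. For $G\in\mathcal G$ and $\lambda\in\{1/n,2/n,\dots,1\}$, let $E_{G,\lambda}$ be spanned by the eigenvectors of $\mathcal T\Gamma\mathcal T^*$ with eigenvalues above $\lambda$.

Since $\theta=\mathcal T\Gamma^{1/2}(\Gamma^{-1/2}\mathbf r)$, the squared distance from $\theta$ to $E_{G,\lambda}$ is at most $\lambda\|\mathbf r\|_G^2$.

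The diagonal blocks of $\mathcal T\Gamma\mathcal T^*$ are $\mu\Gamma_{vv}I$. Compress this operator to the blocks with $\mu\Gamma_{vv}\le\lambda$. By interlacing, $\dim E_{G,\lambda}$ is at most the total dimension of the other blocks, plus the trace of the compression divided by $\lambda$. By Lemma 5 and (3), this is at most $CN\kappa_G\lambda^{-1/\zeta}$.

***Selection.*** Following Birgé and Massart (2001), let $\hat E$ minimize $|z-P_Ez|^2+8\nu\dim E$ over these subspaces, and put $\hat\theta=P_{\hat E}z$. Fix a candidate $E$ and set $x=\log(2n|\mathcal G|/\delta)$. By Lemma 6, with conditional probability at least $1-\delta/2$, every candidate $E'$ satisfies

$$|P_{E+E'}w|^2\le2\nu(\dim E+\dim E')+4\nu x .$$

The definition of $\hat E$ gives

$$|\hat\theta-\theta|^2\le|P_E\theta-\theta|^2+2\langle w,\hat\theta-P_E\theta\rangle+8\nu(\dim E-\dim\hat E).$$

The middle term is at most $4|P_{E+\hat E}w|^2+\frac14|\hat\theta-P_E\theta|^2$. Therefore

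$$|\hat\theta-\theta|^2\le3|P_E\theta-\theta|^2+32\nu(\dim E+x).$$

Take $E=E_{G,\lambda}$, with $G$ as above and with $\lambda$ equal to $(\kappa_G/(nB_G^2))^{\zeta/(1+\zeta)}$ rounded up to a multiple of $1/n$. The result follows from (4). ∎

### C.2 Proof of Proposition 4

Let $\lambda=(\kappa_G/n)^{\zeta/(1+\zeta)}$. We may assume that $\lambda\ge2/n$. Put $k_v=\lfloor\frac12(\Gamma_{vv}/\lambda)^{1/\zeta}\rfloor$, which is at most $n$. Then

$$\frac\lambda2-\frac1n\le\frac1{nN}\sum_vk_v\le\frac\lambda2 .$$

Give node $v$ the laws (9) with $k=k_v$, with $\varepsilon_v=(1-\alpha)\sqrt{k_v/n}/8$, and with its own independent vector $s^{(v)}$. Choose atoms of squared length $k_v(2k_v)^{-\zeta}$, mutually orthogonal within and across nodes. If $k_v=0$, let $p_v=q_v$ be the point mass at $0$.

Let $h_v$ be the vector in the span of the atoms $x_1,\dots,x_{k_v}$ of node $v$ such that $\langle h_v,x_i\rangle=\varepsilon_vs^{(v)}_i$. Then

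$$\|h_v\|^2\le\varepsilon_v^2(2k_v)^\zeta\le\frac{k_v\Gamma_{vv}}{n\lambda}.$$

Set $g_v=\sum_u\Gamma_{vu}h_u/\Gamma_{uu}$. By orthogonality, $1+\langle g_v,\cdot\rangle$ is a version of $r_v$, and

$$\|\mathbf g\|_G^2=\sum_u\frac{\|h_u\|^2}{\Gamma_{uu}}\le\frac N2 .$$

So $B_G\le2$ by (7).

The data of the other nodes are independent of $(s^{(v)},Z_v)$. A wrong sign costs a squared error of at least $1/4$, so Lemma 8 shows that node $v$ has Bayes risk at least $\varepsilon_v^2/16\ge ck_v/n$. Averaging over $v$ completes the proof. ∎
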